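# A direct proof of the mixed normal limit in the ultrastructural model for proficiency testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proficiency testing model of Aoki, Leão, Bustamante and Vilca Labra, all laboratories measure one item at several levels, and the normalized observed information has a random limit. Their main theorem gives the joint limit of the score and the observed information. We prove it by writing the likelihood in terms of residuals against the reference laboratory. These residuals are affine in the bias parameters, and at the true parameter they are exactly normal and independent of the unobserved values. The theorem then follows from the product rule and the continuous mapping theorem, under weaker conditions on the parameter sequences. The same formula gives the limit of the global maximum likelihood estimator and of the Wald statistics.

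*Keywords:* ultrastructural model, measurement error, nonergodic model, mixed normal distribution, Wald test.

## 1. Introduction

A proficiency test checks whether a group of laboratories agrees with a reference laboratory. Comparative calibration models, such as that of Barnett (1969), address this question when many independent items are available. Aoki et al. (2020) treat the case in which a single item circulates among $p$ laboratories and is measured at $m$ levels. Replica $k$ of laboratory $i$ at level $j$ is

$$
Y_{ijk}=\alpha_i+\beta_i x_j+e_{ijk},\qquad i=1,\dots,p,\quad j=1,\dots,m,\quad k=1,\dots,n_i. \tag{1}
$$

Here $x_j$ is the random, unobserved value of the item, and $\alpha_i,\beta_i$ are the additive and multiplicative biases. Laboratory 1 is the reference, so $\alpha_1=0$ and $\beta_1=1$.

Replication does not average out the $x_j$, and the limiting information is therefore random. The central result of Aoki et al. (2020), their Theorem 3.1, states that the normalized score and observed information converge jointly, the score to a mixed normal law. Their results on estimation and testing (Theorems 3.2 and 4.1) rest on it.

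Their proof, the only one we know, has two stages. First, the Hessian of the log-likelihood is computed and its limit is found entry by entry. Second, following Weiss (1971, 1973) and Sweeting (1980), the law of the score is recovered by truncation, a change of measure, weak compactness and uniqueness of moment generating functions.

Our first goal is to replace both stages by one observation. If $\bar Y_{ij}$ is the mean of the replicas, then $x_j$ cancels from the residual $\bar Y_{ij}-\alpha_i-\beta_i\bar Y_{1j}$. Up to a term of order one, the log-likelihood is a weighted least squares criterion in these residuals. Both limits can be read from that criterion. Our second goal is to derive the results on estimation and testing from the same formula.

The ingredients are classical. Residuals that cancel an unknown true value go back to Anderson and Rubin (1949) and Fieller (1954). Weighting them by a covariance that depends on the slope is the method of Sprent (1966); see also York (1969). Splitting an observation into a residual and an uncorrelated estimate of the true value is standard in measurement error models (Fuller, 1987). Villegas (1966) studied linear relations with a fixed number of points and growing replication, and Basawa and Brockwell (1984) studied nonergodic models by conditioning. Our contribution is the use of these devices to shorten the theory of model (1). No result from these works is needed below.

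Section 2 rewrites the likelihood. Section 3 proves the main theorem and then treats the maximum likelihood estimator (MLE). Section 4 covers the Wald tests, and Section 5 compares the two approaches. The Appendix lists the entries of the limiting information.

## 2. The model

In (1), the variables $x_j\sim N(\mu_j,\sigma^2_{x_j})$ and $e_{ijk}\sim N(0,\sigma^2_{ij})$ are independent, and their variances are known and positive. We take $p\ge2$ and $m\ge2$. Write

$$
\alpha=(\alpha_2,\dots,\alpha_p)^T,\qquad \beta=(\beta_2,\dots,\beta_p)^T,\qquad d=2(p-1).
$$

The bias vector is $\gamma=(\alpha,\beta)\in\mathbb R^d$, and the full parameter is $\theta=(\mu,\gamma)\in\mathbb R^{m+d}$. As $n=\sum_i n_i\to\infty$, we assume $n_i/n\to w_i>0$.

The log-likelihood is $L^n$, the score is $U^n=\nabla L^n$, and the observed information is $J^n=-\nabla^2L^n$. Their blocks for $\gamma$ are $\tilde U^n$ and $\tilde J^n$. We write $|\cdot|$ for the Euclidean norm.

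The mean error $\bar e_{ij}$ has variance $\lambda_{ij}/n$, where $\lambda_{ij}=n\sigma^2_{ij}/n_i\to\sigma_{ij}^2/w_i$. For each level, define

$$
r_j(\gamma)=\big(\bar Y_{ij}-\alpha_i-\beta_i\bar Y_{1j}\big)_{i=2}^p,\qquad
V_{nj}(\beta)=\operatorname{diag}(\lambda_{2j},\dots,\lambda_{pj})+\lambda_{1j}\beta\beta^T .
$$

Stack the $r_j$ into a vector $r$, and let $V_n$ be the positive definite block diagonal matrix with blocks $V_{nj}$. At the true parameter, $r_j=(\bar e_{ij}-\beta_i\bar e_{1j})_{i=2}^p$. Hence, under $\mathbb P_\theta$ and for every $n$,

$$
\sqrt n\,r(\gamma)\sim N\big(0,V_n(\beta)\big),\quad\text{independently of }x=(x_1,\dots,x_m). \tag{2}
$$

For $v\in\mathbb R^m$, put

$$
X(v)=\begin{pmatrix}I_{p-1}&v_1I_{p-1}\\ \vdots&\vdots\\ I_{p-1}&v_mI_{p-1}\end{pmatrix},
\qquad X_n=X(\bar Y_{11},\dots,\bar Y_{1m}).
$$

The residuals are affine in the biases:

$$
r(\gamma')=r(\gamma)-X_n(\gamma'-\gamma). \tag{3}
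$$

**Lemma 2.1.** *Up to a term free of $\theta$,*

$$
-2L^n(\theta)=n\,r^TV_n^{-1}r+\rho_n(\theta),\qquad
\rho_n(\theta)=\sum_{j=1}^m\Big\{\log\det V_{nj}+\log s_j+\frac{(\hat x_j-\mu_j)^2}{s_j}\Big\}, \tag{4}
$$

*where*

$$
\hat x_j=\bar Y_{1j}+\lambda_{1j}\beta^TV_{nj}^{-1}r_j,\qquad
s_j=\sigma^2_{x_j}+\frac{\lambda_{1j}-\lambda_{1j}^2\,\beta^TV_{nj}^{-1}\beta}{n}\ \ge\ \sigma^2_{x_j}.
$$

*Proof.* The deviations $Y_{ijk}-\bar Y_{ij}=e_{ijk}-\bar e_{ij}$ are independent of the array of means $\bar Y$, and their law is free of $\theta$. So only the density of $\bar Y$ matters, and it factors over the levels.

The map $(\bar Y_{1j},\dots,\bar Y_{pj})\mapsto(\bar Y_{1j},r_j)$ has Jacobian one. Its image is jointly normal, with

$$
r_j\sim N(0,V_{nj}/n),\qquad \bar Y_{1j}\sim N(\mu_j,\ \sigma^2_{x_j}+\lambda_{1j}/n),\qquad \operatorname{Cov}(r_j,\bar Y_{1j})=-\lambda_{1j}\beta/n .
$$

Given $r_j$, the variable $\bar Y_{1j}$ is therefore normal with mean $\mu_j-\lambda_{1j}\beta^TV_{nj}^{-1}r_j$ and variance $s_j$. Multiplying this conditional density by the density of $r_j$ gives (4). Finally, $s_j=\sigma^2_{x_j}+\operatorname{Var}(\bar e_{1j}\mid r_j)\ge\sigma^2_{x_j}$. ∎

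**Lemma 2.2.** *Uniformly in $n$ and in $(\theta,\bar Y)$ ranging over any bounded set,*

$$
\frac1nU^n(\theta)=\begin{pmatrix}0_m\\X_n^TV_n^{-1}r\end{pmatrix}+O\Big(|r|^2+\frac1n\Big), \tag{5}
$$

$$
\frac1nJ^n(\theta)=\begin{pmatrix}0&0\\0&X_n^TV_n^{-1}X_n\end{pmatrix}+O\Big(|r|+\frac1n\Big), \tag{6}
$$

*where $r=r(\gamma)$ and $V_n=V_n(\beta)$.*

*Proof.* The array $\lambda=(\lambda_{ij})$ stays in a compact subset of $(0,\infty)^{pm}$. Since $V_n$ is positive definite and $s_j\ge\sigma_{x_j}^2$, both $A=V_n^{-1}$ and $\rho_n$ are smooth functions of $(\theta,\bar Y,\lambda,1/n)$, including at $1/n=0$. They and their first two $\theta$-derivatives are thus bounded on bounded sets, uniformly in $n$.

Let subscripts $a,b$ denote derivatives in coordinates of $\theta$. Since $r$ is affine, the product rule gives

$$
\big(\tfrac12r^TAr\big)_a=r_a^TAr+\tfrac12r^TA_ar,
$$

$$
\big(\tfrac12r^TAr\big)_{ab}=r_a^TAr_b+\big(r_a^TA_b+r_b^TA_a+\tfrac12r^TA_{ab}\big)r .
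$$

By (3), the Jacobian of $r$ in $\theta$ is $(0,\,-X_n)$. Substitution in (4) gives (5) and (6). ∎

## 3. Asymptotic theory

Fix $\theta$, and let $\theta^n=(\mu^n,\gamma^n)$, with $\gamma^n=(\alpha^n,\beta^n)$, be **any** sequence tending to $\theta$. Convergence in law ($\Rightarrow$) and the symbols $o_P$, $O_P$ refer to the joint law of $x$ and the data under $\mathbb P_{\theta^n}$. In a limit law, $x$ has its distribution under $\mathbb P_\theta$. Convergence along every such sequence is the uniform convergence, written $\Rightarrow_u$ and $\to_u$, of Aoki et al. (2020).

Let $V=\lim_n V_n(\beta)$, which is positive definite, and define

$$
\tilde W=X(x)^TV^{-1}X(x),\qquad W=\begin{pmatrix}0&0\\0&\tilde W\end{pmatrix}. \tag{7}
$$

Apart from known constants, these matrices depend only on $\beta$ and $x$.

**Theorem 3.1.** *Let $h^n=O_P(1)$ be random vectors in $\mathbb R^{m+d}$ whose bias components $\tilde h^n$ tend to $\gamma$ in probability. Then $n^{-1}J^n(h^n)-W=o_P(1)$, and*

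$$
\Big(\frac1{\sqrt n}U^n(\theta^n),\ \frac1nJ^n(h^n)\Big)\ \Rightarrow\ \left(\begin{pmatrix}0_m\\ \tilde W^{1/2}z\end{pmatrix},\ W\right),
$$

*where $z\sim N(0,I_d)$ is independent of $x$, and hence of $\tilde W$. The matrix $\tilde W$ is almost surely positive definite.*

*Proof.* Put $\varepsilon^n=\sqrt n\,r(\gamma^n)$. By (2), $x$ and $\varepsilon^n$ are independent normal vectors, and their means and covariances converge. Thus

$$
(x,\varepsilon^n)\Rightarrow(x,\varepsilon),\qquad \varepsilon\sim N(0,V)\text{ independent of }x .
$$

By (1), $\bar Y=O_P(1)$ and $X_n=X(x)+o_P(1)$. Also $r(\gamma^n)=O_P(n^{-1/2})$, so $r(\tilde h^n)=o_P(1)$ by (3). The arguments $\theta^n$, $h^n$ and $\bar Y$ lie in a fixed bounded set with probability as close to one as we wish. Lemma 2.2 therefore gives

$$
\frac1{\sqrt n}U^n(\theta^n)=\begin{pmatrix}0_m\\X(x)^TV^{-1}\varepsilon^n\end{pmatrix}+o_P(1),\qquad
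\frac1nJ^n(h^n)=W+o_P(1). \tag{8}
$$

The leading terms are a fixed continuous function of $(x,\varepsilon^n)$, so they converge jointly to the same function of $(x,\varepsilon)$. Given $x$, the vector $X(x)^TV^{-1}\varepsilon$ has law $N(0,\tilde W)$, as does $\tilde W^{1/2}z$. This identifies the joint limit.

Finally, $x_1\ne x_2$ almost surely. In that case $a+x_1b=a+x_2b=0$ forces $a=b=0$. So $X(x)$ has full column rank, and $\tilde W$ is positive definite. ∎

This contains Theorem 3.1 of Aoki et al. (2020), where $\theta^n$ and $h^n$ must lie within $c/\sqrt n$ of $\theta$. The condition $m\ge2$, implicit there, was used only for positive definiteness. It is necessary for that assertion, since for $m=1$ the matrix (7) has rank $p-1<d$.

We turn to the MLE. Theorem 3.1 does not require the $\mu$-components of $h^n$ to converge. This will allow us to evaluate the information at the MLE, although the MLE of $\mu$ is inconsistent.

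**Lemma 3.1.** *The function $L^n$ attains its maximum on $\mathbb R^{m+d}$. Every measurable global maximizer $\hat\theta=(\hat\mu,\hat\gamma)$ satisfies*

$$
\hat\gamma-\gamma^n=O_P(n^{-1/2}),\qquad r(\hat\gamma)=O_P(n^{-1/2}),\qquad \hat\mu-x=O_P(n^{-1/2}).
$$

*Proof.* We have

$$
\det V_{nj}=\Big(1+\lambda_{1j}\sum_{i\ge2}\beta_i^2/\lambda_{ij}\Big)\prod_{i\ge2}\lambda_{ij}.
$$

Together with $s_j\ge\sigma^2_{x_j}$, this shows that every term in (4) is bounded below, uniformly in $n$, $\theta$ and the data. For fixed data, every term is then also bounded above on a sublevel set of $-2L^n$. On that set the determinant bounds $\beta$. The quadratic form then bounds $r$, and hence $\alpha$. The last term of $\rho_n$ then bounds $\mu$. So the sublevel sets are compact, and a maximizer exists.

Write $\Delta=\hat\gamma-\gamma^n$ and $\hat r=r(\hat\gamma)$. At $\theta^n$, the expression $n\,r^TV_n^{-1}r+\rho_n$ is $O_P(1)$. It is no larger at $\hat\theta$, and $\rho_n$ is bounded below, so

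$$
n\,\hat r^TV_n(\hat\beta)^{-1}\hat r=O_P(1).
$$

The largest eigenvalue of $V_n(\hat\beta)$ is at most $C(1+|\Delta|)^2$ for a constant $C$. Hence

$$
|\hat r|\le O_P(n^{-1/2})\,(1+|\Delta|). \tag{9}
$$

The smallest singular value of $X_n$ converges in law to that of $X(x)$, which is almost surely positive. Its reciprocal is therefore $O_P(1)$. Since $X_n\Delta=r(\gamma^n)-\hat r$, it follows that

$$
|\Delta|\le\delta_n(1+|\Delta|)\qquad\text{with }\delta_n=O_P(n^{-1/2}).
$$

On the event $\{\delta_n\le1/2\}$, whose probability tends to one, $|\Delta|\le2\delta_n$. This proves the first bound, and (9) gives the second.

For the third, minimizing (4) in $\mu$ shows that $\hat\mu_j$ equals $\hat x_j$ evaluated at $\hat\gamma$. So $\hat\mu_j=\bar Y_{1j}+O_P(n^{-1/2})=x_j+O_P(n^{-1/2})$. ∎

**Theorem 3.2.** *For every such maximizer,*

$$
\frac1{\sqrt n}\tilde U^n(\theta^n)-\frac1n\tilde J^n(\theta^n)\,\sqrt n(\hat\gamma-\gamma^n)=o_P(1). \tag{10}
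$$

*Moreover, for $h^n$ as in Theorem 3.1, and in particular for $h^n=\theta^n$ or $h^n=\hat\theta$,*

$$
\Big(\sqrt n(\hat\gamma-\gamma^n),\ \frac1n\tilde J^n(h^n)\Big)\Rightarrow\big(\tilde W^{-1/2}z,\ \tilde W\big). \tag{11}
$$

*Proof.* By Lemma 3.1, $\hat\theta=O_P(1)$ and $\hat\gamma\to\gamma$ in probability, so $\hat\theta$ is an admissible choice of $h^n$. The score vanishes at $\hat\theta$. Applying (5) there, and then (3), we get

$$
0=X_n^TV_n(\hat\beta)^{-1}\big(\varepsilon^n-X_n\sqrt n\,\Delta\big)+o_P(1)
=X(x)^TV^{-1}\varepsilon^n-\tilde W\sqrt n\,\Delta+o_P(1).
$$

By (8), this is (10), and it remains true with $\tilde J^n(h^n)$ in place of $\tilde J^n(\theta^n)$. Matrix inversion is almost surely continuous at $\tilde W$, so Theorem 3.1 and the continuous mapping theorem give (11). ∎

## 4. Equivalence among participant laboratories

Hypotheses of agreement with the reference laboratory have the form $g(\gamma)=0$. Let $g:\mathbb R^d\to\mathbb R^q$ be continuously differentiable, and suppose that its $q\times d$ Jacobian $G$ has rank $q$ at $\gamma$.

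**Theorem 4.1.** *With probability tending to one, the statistic*

$$
Q_n=\big[g(\hat\gamma)-g(\gamma^n)\big]^T\Big[G(\hat\gamma)\,\tilde J^n(\hat\theta)^{-1}G(\hat\gamma)^T\Big]^{-1}\big[g(\hat\gamma)-g(\gamma^n)\big]
$$

*is well defined, and $Q_n\Rightarrow\chi^2_q$.*

*Proof.* Continuity of $G$ and Lemma 3.1 give

$$
\sqrt n\,\big[g(\hat\gamma)-g(\gamma^n)\big]=G(\gamma)\sqrt n\,\Delta+o_P(1),\qquad G(\hat\gamma)=G(\gamma)+o_P(1).
$$

Both $\tilde W$ and $S=G(\gamma)\tilde W^{-1}G(\gamma)^T$ are almost surely positive definite. By (11), the inverses in $Q_n$ exist with probability tending to one, and $Q_n\Rightarrow u^TS^{-1}u$, where $u=G(\gamma)\tilde W^{-1/2}z$. Given $x$, we have $u\sim N(0,S)$. The limit is thus $\chi^2_q$ conditionally on $x$, and hence unconditionally. ∎

The choice $g(\gamma)=(\alpha,\ \beta-\mathbf 1)$ tests all laboratories at once, with $2(p-1)$ degrees of freedom. The choice $g(\gamma)=(\alpha_i,\ \beta_i-1)$ tests laboratory $i$, with two degrees of freedom. Inverting the statistic gives a confidence ellipse for $(\alpha_i,\beta_i)$.

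## 5. Discussion

The proof of the main theorem consists of Lemmas 2.1 and 2.2 and the substitution (8). No entry of the Hessian has to be computed, because every term other than $X_n^TV_n^{-1}X_n$ carries a factor $r$ or $1/n$. No truncation, change of measure or general likelihood limit theorem is needed, because the residuals are exactly normal. The null blocks of $W$ appear because $r$ and $V_n$ do not involve $\mu$. Positive definiteness of $\tilde W$, which the original theorem asserts without a separate argument, reduces to the fact that two points determine a line.

For the MLE, the global argument of Lemma 3.1 also fills a gap. Since $\hat\mu$ approaches $x$ rather than $\mu$, the maximizer lies outside the $n^{-1/2}$-neighborhoods on which the original expansion is made. Indeed, (4), Lemma 3.1 and the proof of Theorem 3.2 give

$$
2\big\{L^n(\hat\theta)-L^n(\theta^n)\big\}=n\,\Delta^T\tilde W\Delta+\sum_{j=1}^m\frac{(x_j-\mu^n_j)^2}{\sigma^2_{x_j}}+o_P(1).
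$$

The last sum has a $\chi^2_m$ law, and it is missing from the expansion of the unrestricted supremum in Lemma 3.3 of Aoki et al. (2020). Theorems 3.2 and 4.1 above show that their conclusions about the bias parameters hold nonetheless.

## Appendix. Entries of the limiting information

These formulas are not used in the proofs. Put $\omega_{ij}=w_i/\sigma^2_{ij}$, and recall that $\beta_1=1$. By the Sherman–Morrison formula, the $j$th block of $V^{-1}$ has entries

$$
c_{il}^{(j)}=\omega_{ij}\mathbf 1_{\{i=l\}}-\frac{\omega_{ij}\,\omega_{lj}\,\beta_i\beta_l}{\sum_{t=1}^p\omega_{tj}\beta_t^2},\qquad i,l=2,\dots,p .
$$

Then (7) reads

$$
W_{\alpha_i\alpha_l}=\sum_{j=1}^m c^{(j)}_{il},\qquad
W_{\alpha_i\beta_l}=\sum_{j=1}^m x_j\,c^{(j)}_{il},\qquad
W_{\beta_i\beta_l}=\sum_{j=1}^m x_j^2\,c^{(j)}_{il}.
$$

The expressions at the end of Appendix B.2 of Aoki et al. (2020) are these with each $w_i$ replaced by 1. The weights are needed when $J^n$ is divided by $n=\sum_i n_i$. Their omission does not affect the Wald statistics, which use $J^n$ itself.
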